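# LOCAL CONVEX RELAXATIONS AND AN SNR THRESHOLD: BAYES-OPTIMAL PREDICTION IN COUPLED GAUSSIAN MIXTURE MODELS AT ALL COUPLING STRENGTHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a coupled mixture of Gaussians (MoG) on a graph with cycles, the Bayes predictor is usually treated as out of reach. Wainwright bounded the excess mean-squared error (MSE) of a tree-reweighted substitute, and showed that it vanishes in the limits of low and high signal-to-noise ratio (SNR). We show that the Bayes risk itself can be approached throughout an explicit range of SNR. Let $d$ be the maximum degree, and let $B$ be the Bhattacharyya coefficient of the two noisy mixture components. If $(d-1)B<1$, a linear program over local pseudomarginals attains excess MSE $\epsilon$ at every node, using $\mathrm{poly}(1/\epsilon)$ training samples and $\mathrm{poly}(1/\epsilon)$ time per node. The couplings may have any signs and magnitudes, and the result extends to any number of components. For two components of equal variance, the condition says that the label SNR exceeds $8\log(d-1)$. This is sharp to first order. Under the randomized exponential time hypothesis, below $8\log d-O(\log\log d)$ no subexponential-time algorithm approaches the Bayes risk from the true parameters.

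## I. INTRODUCTION

A coupled MoG model attaches a Gaussian mixture to each node of a graph, and ties the mixture labels together through a Markov random field. Such models arise, for instance, in wavelet denoising [3]. The best predictor of the signal from noisy data is determined by the posterior marginals of the labels. These are easy to compute on a tree. This paper asks when they can be computed on a general graph, given that the data come from the model.

Wainwright [1], [2] proposed fitting the model with a convex surrogate likelihood and predicting with the matching tree-reweighted (TRW) sum-product algorithm. His main theorem bounds the resulting excess MSE, and the bound tends to zero at both ends of the SNR range. At a fixed SNR, further computation does not reduce this excess.

Other results give accurate inference under assumptions on the couplings or the graph. Correlation decay methods [4] require weak dependence, and beyond that regime worst-case inference is hard [5]. Helmuth et al. [6] allow strong couplings in the presence of i.i.d. Gaussian fields whose variance is large in terms of those couplings. Liu and Yin [7] handle attractive models on $N$ nodes in time $\exp(\widetilde O(N^{1/3}))$. El Alaoui and Montanari [8] prove that local algorithms are asymptotically optimal on amenable graphs when a fraction of the labels is revealed, for almost every value of that fraction. Zhang and Gopalakrishnan [9] show that sufficiently weak noise on a finite-temperature Gibbs state can be reversed locally.

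We keep the model, the loss and the plug-in form of the predictor from [1], and replace the TRW relaxation by a hierarchy of local convex programs. Above a threshold that depends only on the degree, the excess MSE decays geometrically along the hierarchy, whatever the couplings. We also prove a converse at the same scale.

Several ingredients are borrowed. Exchanging a cluster between two configurations is the method of van den Berg [10], and its random-bond form appears in [11]. Counting connected error patterns is familiar from decoding thresholds [12], [13]. Our sum over trees follows Aizenman and Newman [14]. Linear programs for marginals were used by Leisink and Kappen [15], and were combined with coupling arguments by Moitra [16]. The new step is a linear penalty, built from the observations, that forces two sets of pseudomarginals to disagree only on small clusters. Proofs are collected in the Appendix.

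## II. BACKGROUND

**Model:** Let $G=(V,E)$ have $N$ nodes and maximum degree at most $d$, where $d\ge2$. The labels $X_s\in\mathcal X=\{0,\dots,m-1\}$ have joint law

$$p(x;\theta^*)\;\propto\;\exp\Big\{\sum_{s\in V}\theta^*_s(x_s)+\sum_{(s,t)\in E}\theta^*_{st}(x_s,x_t)\Big\}. \tag{1}$$

Given $X$, the variables $Z_s$ are independent, with $Z_s\sim\mathcal N(\nu_j,\sigma_j^2)$ when $X_s=j$, and $\sigma_j>0$. We observe

$$Y=\alpha Z+\sqrt{1-\alpha^2}\,W, \tag{2}$$

where $W\sim\mathcal N(0,I)$ is independent noise and $\alpha\in[0,1]$. Given $X_s=j$, the observation $Y_s$ has a Gaussian density $f_j$ with mean $\alpha\nu_j$ and variance $v_j=\alpha^2\sigma_j^2+1-\alpha^2$.

**Parameter estimation:** The graph and the Gaussian components are taken as known. The field (1) is learned from $n$ i.i.d. label vectors, independent of $(X,Z,Y)$. We write $\mu_R$ and $\widehat\mu_R$ for the true and empirical marginals on a set $R\subseteq V$. The *population limit* is the case $\widehat\mu=\mu$, which is the setting of the theorem in [1].

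**Prediction:** Put $\omega_j=\alpha\sigma_j^2/v_j$ and $g_j(y)=\nu_j+\omega_j(y-\alpha\nu_j)$. Any distribution $\tau_s$ on $\mathcal X$ gives a predictor

$$\widehat z_s(y;\tau)=\sum_j\tau_s(j)\,g_j(y_s). \tag{3}$$

The Bayes predictor uses the marginal $\pi_s$ of the posterior $\pi=p(\,\cdot\mid y;\theta^*)$. By orthogonality, the excess MSE at node $s$ is

$$\mathcal I_s(\alpha)=\mathbb E\big[\widehat z_s(Y;\tau)-\widehat z_s(Y;\pi)\big]^2 .$$

The quantity bounded in [1] is the average $\mathcal I(\alpha)=N^{-1}\sum_s\mathcal I_s(\alpha)$.

## III. PROPOSED APPROACH

The posterior has known conditional distributions on every small set of nodes. With strong couplings, many unrelated distributions share these local conditionals. We select among them by also asking for agreement with the data along connected sets. Fix a node $s$ and a level $k\ge1$.

**Local polytope:** A *region* is a connected set that contains $s$ and has at most $(d+1)k$ nodes. The polytope $\mathrm{LOCAL}_k(s)$ consists of families $\tau=(\tau_R)$, with one distribution on $\mathcal X^R$ for each region, such that $\tau_R$ is a marginal of $\tau_{R'}$ whenever $R\subseteq R'$. The marginals of $\pi$ form one such family, which we also call $\pi$.

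**Local conditionals:** Let $\mathcal C$ be the collection of regions with fewer than $k$ nodes. For $C\in\mathcal C$, let $\partial C$ be its set of outside neighbors, and let $\bar C=C\cup\partial C$. Define

$$Q_C(x_C\mid x_{\partial C})\;\propto\;\widehat\mu_{\bar C}(x_C\mid x_{\partial C})\prod_{u\in C}f_{x_u}(y_u), \tag{4}$$

where the empirical conditional is taken to be uniform if $x_{\partial C}$ was never observed. In the population limit, the Markov property gives $Q_C=\pi(x_C\mid x_{\partial C})$, and this kernel can be computed directly from $\theta^*$ and $y$.

**Node and edge weights:** Set

$$r(j;y)=\max_{i\ne j}\sqrt{\frac{f_i(y)}{f_j(y)}},\qquad B=B(\alpha)=\max_j\int r(j;y)f_j(y)\,dy. \tag{5}$$

For $m=2$, this is the Bhattacharyya coefficient $B=\int\sqrt{f_0f_1}$. In general,

$$r(i;y)\,r(j;y)\ge1\qquad\text{whenever }i\ne j. \tag{6}$$

We allow two choices of edge weights.

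- The *universal weights* are $q_{uv}=1$. A path is then called *admissible* if it is self-avoiding and has no chord in $G$.
- The *coupling weights*, used only in the population limit, are $q_{uv}=1-\exp(-\kappa_{uv})$, where
$$\kappa_{uv}=\max_{i,i',j,j'}\big[\theta^*_{uv}(i,j)+\theta^*_{uv}(i',j')-\theta^*_{uv}(i',j)-\theta^*_{uv}(i,j')\big].$$
Every self-avoiding path is then admissible.

Let $\chi$ be any number such that

$$\sum_{\text{admissible paths }P\text{ from }u}\ \prod_{e\in P}(Bq_e)\;\le\;\chi\qquad\text{for all }u\in V. \tag{7}$$

The path with no edges contributes 1, so $\chi\ge1$. Put $\eta=1/(6\chi^2)$.

**Convex objective:** A *marked tree* $(T,A)$ is a rooted subtree $T$ of $G$ in which all paths from the root are admissible, together with a set $A\subseteq V(T)$ that contains every leaf other than the root. Write $q(T)=\prod_{e\in T}q_e$. Summing over marked trees rooted at $s$ with at most $k$ nodes, define

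$$\Psi(\tau)=(1+\eta)^{-k}\sum_{(T,A)}\eta^{|A|}\,q(T)\;\mathbb E_{x\sim\tau_{V(T)}}\prod_{u\in V(T)}r(x_u;y_u). \tag{8}$$

This function is linear in $\tau$. It is large when $\tau$ favors labels that the data contradict along a tree. Our objective is

$$F(\tau)=\tfrac12\Psi(\tau)+\sum_{C\in\mathcal C}\big\|\tau_{\bar C}-\tau_{\partial C}\,Q_C\big\|_1, \tag{9}$$

where $\tau_{\partial C}$ is the marginal of $\tau_{\bar C}$. Figure 1 summarizes the method.

> **Algorithm for estimation and prediction at node $s$:**
>
> 1) Compute the empirical marginals $\widehat\mu_{\bar C}$ for $C\in\mathcal C$.
> 2) Given $y$, form the kernels (4) and the factors $r(j;y_u)$.
> 3) Minimize $F$ over $\mathrm{LOCAL}_k(s)$, breaking ties by a fixed rule.
> 4) Use the marginal $\tau_s$ of the minimizer in (3).

*Fig. 1. The level-$k$ method. Different nodes are processed separately.*

Step 3 is a linear program. A subtree with $j$ nodes that contains $s$ is traced by a walk of length $2(j-1)$. Hence at most $d^{2j}$ subtrees, or connected sets, contain $s$ and have at most $j$ nodes. The program therefore has size $(md)^{O(dk)}$, independently of $N$.

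## IV. THEORETICAL GUARANTEES

**Stability of the relaxation:** The analysis in [1] rests on a Lipschitz property of TRW. The corresponding fact here is that all points with a small objective value nearly agree at $s$.

**Proposition 1.** *Use either the universal weights with any $\widehat\mu$, or the coupling weights in the population limit. For every $y$ and all $\tau,\tau'\in\mathrm{LOCAL}_k(s)$,*

$$\|\tau_s-\tau'_s\|_{\mathrm{TV}}\le F(\tau)+F(\tau').$$

Neither family has to come from a joint distribution on $\mathcal X^V$. Since the posterior is feasible, the minimizer satisfies

$$\|\tau_s-\pi_s\|_{\mathrm{TV}}\le 2F(\pi). \tag{10}$$

It remains to evaluate the objective at the posterior.

**Bounds on performance:** As in [1], the spread of the component predictors enters through

$$\Delta_\omega=\max_{i,j}|\omega_i-\omega_j|,\qquad \Delta_\nu=\max_{i,j}\big|(1-\alpha\omega_i)\nu_i-(1-\alpha\omega_j)\nu_j\big|.$$

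Put $a=\Delta_\nu+\Delta_\omega\max_j|\nu_j|$ and $b=\Delta_\omega\max_j\sqrt{v_j}$. Both are bounded on $[0,1]$, and both are $O(1-\alpha)$ as $\alpha\to1$.

**Theorem 1.** *For every graph, every $m\ge2$, every $\theta^*$, every $\alpha$ and every node $s$, the level-$k$ method satisfies $\mathbb E\|\tau_s-\pi_s\|_{\mathrm{TV}}\le\Omega$ and*

$$\mathcal I_s(\alpha)\;\le\;\Omega\,\Big(a+b\sqrt{2+2\log(1/\Omega)}\Big)^2, \tag{11}$$

*with $\Omega$ as follows.*

*(a) In the population limit, with either choice of weights,*

$$\Omega=\min\Big\{1,\ \tfrac32B\Big(1+\frac1{6\chi^2}\Big)^{-k}\Big\}.$$

*(b) With $n$ training samples and the universal weights, averaging also over the samples,*

$$\Omega=\min\Big\{1,\ \tfrac32B\Big(1+\frac1{6\chi^2}\Big)^{-k}+\frac{8\,d^{2k}m^{(d+1)k/2}}{\sqrt n}\Big\}.$$

At most $2(d-1)^j$ self-avoiding paths with $j\ge1$ edges start at any node. Consequently,

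$$(d-1)\,B\,\max_e q_e\le1-\delta\quad\Longrightarrow\quad \chi=2/\delta\ \text{ satisfies (7)}. \tag{12}$$

Taking $k$ of order $\delta^{-2}\log(1/\epsilon)$ gives the following consequence.

**Corollary 1.** *Suppose that $(d-1)B(\alpha)\le1-\delta$ with $\delta>0$. For every $\epsilon\in(0,1)$, the method attains $\max_s\mathcal I_s(\alpha)\le\epsilon$ with sample size and expected time per node at most*

$$(c/\epsilon)^{O(\delta^{-2}d\log(md))}.$$

*The constant $c$ depends only on the Gaussian components. Neither cost depends on $N$ or $\theta^*$.*

Exact arithmetic is not needed. An additive error in minimizing $F$ adds the same amount to (10), so the coefficients may be rounded. Their bit lengths are controlled because $\log r(j;y)$ grows at most quadratically in $y$.

The theorem in [1] treats $m=2$ in the population limit and bounds an average over nodes. Its constant is a supremum of differences of Hessians over the whole parameter space. Theorem 1 replaces that constant by the path sum (7), holds at each node, and covers every $m$ and finite samples. The main gain is that the bound tends to zero at a *fixed* SNR, at polynomial cost. With the universal weights the proof uses only the Markov property, so it also covers higher-order potentials and hard constraints.

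Theorem 1 concerns a different relaxation from TRW, and at fixed $k$ it does not reproduce the low-SNR limit in [1]. The two guarantees can be combined. Observations can be simulated from the training data, so in the population limit one can compare the two risks and keep the better predictor. That predictor satisfies both bounds.

**Sharpness of the threshold:** A condition of the kind in Corollary 1 is necessary. For $m=2$, let $\beta(\alpha)=\int\min(f_0,f_1)$. The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $M$ variables in time $O(2^{cM})$.

**Theorem 2.** *Assume rETH. There is a constant $c_0$ with the following property. Fix two distinct Gaussian components and $\alpha\in(0,1)$, all with rational parameters, and fix $d$ with $d\beta(\alpha)\ge c_0$. Then there is an $\epsilon_0>0$ such that no randomized algorithm with input $(G,\theta^*,y)$ and running time $2^{o(N)}$ achieves $\mathcal I(\alpha)\le\epsilon_0$ on all models (1) of maximum degree at most $d$.*

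The input in Theorem 2 is all that the method needs in Theorem 1(a), so the two results address the same problem. For components of equal variance $\sigma^2$, define the label SNR

$$\Lambda=\frac{\alpha^2(\nu_1-\nu_0)^2}{\alpha^2\sigma^2+1-\alpha^2}.$$

Then $B=\exp(-\Lambda/8)$, and the Gaussian tail estimate gives $\beta\asymp B/\sqrt{1+\Lambda}$. For large $d$ and a constant $c_1$, we obtain two regimes:

| Label SNR | Cost of approaching the Bayes risk on all models of degree $d$ |
|---|---|
| $\Lambda>8\log(d-1)$ | $N\cdot\mathrm{poly}(1/\epsilon)$ |
| $0<\Lambda\le 8\log d-4\log\log d-c_1$ | not $2^{o(N)}$ under rETH, even for a fixed small $\epsilon$ |

## V. WORKED EXAMPLES

We evaluate the conditions on the two mixtures used in [1]. The first has components $\mathcal N(\pm1,\tfrac12)$, so that $B=\exp\{-\alpha^2/(2-\alpha^2)\}$. The second has components $\mathcal N(0,1)$ and $\mathcal N(0,9)$. The statements below are calculations, and we report no simulations.

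On a square grid, a chordless path cannot make two consecutive turns in the same direction. Classifying steps as straight or turning gives the transfer matrix $\begin{pmatrix}1&1\\2&1\end{pmatrix}$, whose largest eigenvalue is $1+\sqrt2$. Thus $\chi$ is bounded independently of the grid size whenever $B<\sqrt2-1$. For the first mixture this covers every $\alpha\ge0.97$, with arbitrary couplings.

The second mixture has $B\ge\sqrt{3/5}$, so it needs the coupling weights. For spins in $\{-1,1\}$ and couplings of magnitude at most $\gamma$, condition (12) becomes $3B(1-\exp(-4\gamma))<1$. Correlation decay already covers such weak couplings. The new range is that of strong couplings and separated components.

No analysis of the TRW predictor could yield Corollary 1. Take the first mixture on a union of disjoint triangles, with zero fields, equal edge correlations $c\in(0,1)$, and TRW weights $2/3$. Apply a common observed field $h$ to one triangle of the fitted model. The TRW message field $u$ solves $\tanh u=c\tanh(h+u/3)$, and the predicted mean spin is $\tanh(h+4u/3)$. Its slope at $h=0$ is $(3+3c)/(3-c)$, which is smaller than the true slope $1+2c$. By continuity, the two predictors differ with positive probability. Hence TRW has a positive excess MSE, independent of $N$, at every $\alpha\in(0,1)$. On the same graphs, Theorem 1 applies at every SNR with $\chi=3$.

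## VI. CONCLUSION

Above an explicit SNR threshold, a local convex relaxation fitted from empirical marginals approaches the Bayes risk of every coupled MoG model of bounded degree. Its cost is linear in the number of nodes and polynomial in the inverse accuracy, although the exponent is large. For two components of equal variance, the threshold is optimal to first order in the degree.

Two questions remain open. For unequal variances, $B$ and $\beta$ can have different orders, which leaves a wider gap between the two theorems. Also, the converse concerns prediction from the true parameters, and it does not exclude methods that use clean samples in some other way below the threshold.

## APPENDIX

### A. Proof of Proposition 1

The products $\tau_R\otimes\tau'_R$ form a consistent family of distributions for a pair $(x,x')$. We write $P[\,\cdot\,]$ for expectation under this family, applied to a function of the pair on a given region. A node $u$ *disagrees* if $x_u\ne x'_u$.

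**Open edges:** For $e=(u,v)$, put

$$\psi_e=\exp\{\theta^*_e(x_u,x_v)+\theta^*_e(x'_u,x'_v)\},\qquad \widetilde\psi_e=\exp\{\theta^*_e(x'_u,x_v)+\theta^*_e(x_u,x'_v)\}.$$

With the coupling weights, let $o_e=(1-\widetilde\psi_e/\psi_e)_+$. With the universal weights, let $o_e$ be the indicator that both endpoints disagree. In both cases $o_e\le q_e$, and $o_e=0$ unless both endpoints disagree. Draw independent variables $U_e$, uniform on $[0,1)$, and call $e$ *open* if $U_e<o_e$.

**Exploration:** Fix $U$. Read $(x_s,x'_s)$, and stop if the two labels agree. Otherwise run breadth-first search from $s$ along open edges, reading the pair at a node the first time an edge to it is inspected. Stop when the open cluster of $s$ is exhausted, or as soon as $k$ nodes of the cluster have been reached. Call the latter outcome *overflow*.

This procedure is a decision tree. The set of nodes read is always connected, contains $s$, and has size at most $1+d(k-1)$. Its union with any region $S$ of size at most $k$ is therefore a region. For any function $\varphi$ of the pair on $S$, we claim that

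$$\sum_{\text{leaves }\ell}P[\mathbf 1_\ell\,\varphi]=P[\varphi], \tag{13}$$

where each term is evaluated on that union. Indeed, consistency makes the term for an internal vertex of the decision tree equal to the sum of the terms for its children.

Fix $J\subseteq\mathcal X$ and take $\varphi=\mathbf 1\{x_s\in J\}-\mathbf 1\{x'_s\in J\}$. Leaves at which $s$ agrees contribute zero. A leaf at which the cluster $C\in\mathcal C$ is exhausted has read exactly $\bar C$. Let $w_C(x,x')$ be the probability over $U$ that $C$ is the open cluster of $s$. Averaging (13) over $U$ gives

$$|\tau_s(J)-\tau'_s(J)|\le\sum_{C\in\mathcal C}\big|P[\varphi w_C]\big|+\mathbb E_U\sum_{\text{overflow }\ell}P[\mathbf 1_\ell]. \tag{14}$$

**Small clusters cancel:** Fix $x_{\partial C}$ and $x'_{\partial C}$. We claim that

$$\sum_{x_C,x'_C}Q_C(x_C\mid x_{\partial C})\,Q_C(x'_C\mid x'_{\partial C})\,w_C\,\varphi=0. \tag{15}$$

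Exchanging $x_C$ with $x'_C$ reverses the sign of $\varphi$. It suffices to show that the exchange preserves the product of the other factors whenever $\varphi\neq0$.

With the universal weights and $\varphi\ne0$, the factor $w_C$ is the indicator that every node of $C$ disagrees and every node of $\partial C$ agrees. The exchange preserves this event. On this event the two kernels have the same boundary value, so their product is preserved too.

With the coupling weights, the kernels are the Gibbs conditionals, and their normalizers depend only on the fixed boundary values. The exchange preserves the product of the node factors. It also preserves $\psi_e$ and $o_e$ for every edge inside $C$. An edge from $C$ to $\partial C$ must be closed, so it contributes $\psi_e(1-o_e)=\min(\psi_e,\widetilde\psi_e)$. The exchange interchanges the two arguments of this minimum. This proves (15).

Since $|\varphi w_C|\le1$, comparing $\tau_{\bar C}\otimes\tau'_{\bar C}$ with $(\tau_{\partial C}Q_C)\otimes(\tau'_{\partial C}Q_C)$ yields

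$$\big|P[\varphi w_C]\big|\le\|\tau_{\bar C}-\tau_{\partial C}Q_C\|_1+\|\tau'_{\bar C}-\tau'_{\partial C}Q_C\|_1. \tag{16}$$

**Large clusters are penalized:** At an overflow leaf, the search tree has $k$ disagreeing nodes and only open edges. Its paths from the root are shortest open paths. They are therefore admissible, because under the universal weights any chord would be open.

For each subset $A$ of these $k$ nodes, let $T$ consist of the root and the tree paths from the root to $A$. This produces distinct marked trees whose weights $\eta^{|A|}$ sum to $(1+\eta)^k$. Let $D_T$ be the indicator that all nodes of $T$ disagree. Then

$$(1+\eta)^k\sum_{\text{overflow }\ell}P[\mathbf 1_\ell]\le\sum_{(T,A)}\eta^{|A|}\,\mathbf 1\{U_e<q_e\ \text{for all } e\in T\}\sum_{\ell}P[\mathbf 1_\ell D_T].$$

By (13), the last sum is $P[D_T]$. The indicator involving $U$ has mean $q(T)$. By (6) and the arithmetic-geometric mean inequality,

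$$D_T\le\frac12\prod_{u\in V(T)}r(x_u;y_u)+\frac12\prod_{u\in V(T)}r(x'_u;y_u).$$

The overflow term in (14) is thus at most $\frac12\Psi(\tau)+\frac12\Psi(\tau')$. Combining this with (16) and maximizing over $J$ proves the proposition. ∎

### B. Proof of Theorem 1

**The sum over trees:** Give a marked tree the weight $\eta^{|A|}\prod_{e\in T}(Bq_e)$. Let $\Sigma_j$ be the maximum, over roots, of the total weight of marked trees with $1\le|A|\le j$. Thus $\Sigma_0=0$.

In such a tree, descend from the root to the first node $v$ that is marked or has at least two children. The path to $v$ is admissible, and the part below it is a marked tree rooted at $v$. There are two cases.

- If $v$ is marked, remove its mark. What remains is either a single unmarked node or a marked tree with between 1 and $j-1$ marks.
- If $v$ is unmarked, separate the branch through its first child, in a fixed order, from the other branches. This gives two marked trees rooted at $v$, each with between 1 and $j-1$ marks.

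The decomposition is injective and the weights multiply, so

$$\Sigma_j\le\chi\big[\eta(1+\Sigma_{j-1})+\Sigma_{j-1}^2\big].$$

Since $\chi\ge1$ and $\eta=1/(6\chi^2)$, induction gives $\Sigma_j\le1/(2\chi)$. Including the single unmarked root, the total weight is at most $3/2$.

**The objective at the posterior:** The observations are independent given $X$. By the tower property,

$$\mathbb E\Big[\mathbb E_{x\sim\pi}\prod_{u\in V(T)}r(x_u;Y_u)\Big]=\mathbb E\prod_{u\in V(T)}r(X_u;Y_u)\le B^{|V(T)|}.$$

A tree has one more node than edges, so $\mathbb E\Psi(\pi)\le\frac32B(1+\eta)^{-k}$. In the population limit, the other terms of $F(\pi)$ vanish. Inequality (10) now gives the total variation bound in part (a).

**Finite samples:** Let $\lambda,\lambda'$ be two joint laws for a pair $(\xi,\zeta)$. The triangle inequality gives

$$\mathbb E_{\zeta\sim\lambda}\|\lambda(\cdot\mid\zeta)-\lambda'(\cdot\mid\zeta)\|_1\le2\|\lambda-\lambda'\|_1. \tag{17}$$

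Fix the training data, and let $Q^*_C$ be the population kernel. Since $\pi_{\bar C}=\pi_{\partial C}Q_C^*$,

$$\begin{aligned}\mathbb E\|\pi_{\bar C}-\pi_{\partial C}Q_C\|_1&=\mathbb E\|Q^*_C(\cdot\mid X_{\partial C})-Q_C(\cdot\mid X_{\partial C})\|_1\\&\le2\,\mathbb E\|\mu_{\bar C}(\cdot\mid X_{\partial C})-\widehat\mu_{\bar C}(\cdot\mid X_{\partial C})\|_1\\&\le4\|\mu_{\bar C}-\widehat\mu_{\bar C}\|_1.\end{aligned}$$

The first inequality is (17) for $(X_C,Y_C)$ given $X_{\partial C}$. The second is (17) for $(X_C,X_{\partial C})$. By Cauchy–Schwarz, the last norm has mean at most $(m^{|\bar C|}/n)^{1/2}$ over the training data. Substituting $|\bar C|\le(d+1)k$ and $|\mathcal C|\le d^{2k}$ into (10) gives the total variation bound in part (b).

**From marginals to MSE:** Put $\Gamma=\|\tau_s-\pi_s\|_{\mathrm{TV}}\in[0,1]$, and write $Y_s=\alpha\nu_{X_s}+\sqrt{v_{X_s}}\,\xi$ with $\xi$ standard normal. Then

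$$|\widehat z_s(Y;\tau)-\widehat z_s(Y;\pi)|\le\Gamma\max_{i,j}|g_i(Y_s)-g_j(Y_s)|\le\Gamma\,(a+b|\xi|).$$

The tail bound $\mathbb P(\xi^2>t)\le\exp(-t/2)$ shows that, for every $t\ge0$,

$$\mathbb E[\Gamma\xi^2]\le t\,\Omega+\mathbb E(\xi^2-t)_+\le t\,\Omega+2\exp(-t/2).$$

Take $t=2\log(1/\Omega)$. Minkowski's inequality and $\Gamma^2\le\Gamma$ give (11). ∎

### C. Proof of Theorem 2

We hide each variable of a hard instance in a block of nodes, and enumerate the small amount of information that the observations leak. Enumerating advice under an exponential time hypothesis is also the approach of [19].

**A hard search problem:** We use two published results. By [17], rETH implies an exponential lower bound for 3-CNF formulas promised to have at most one solution. By the sparsification lemma [18], for every $\varepsilon>0$ a 3-CNF on $M$ variables can be written, in time $2^{\varepsilon M}\mathrm{poly}(M)$, as a disjunction of at most $2^{\varepsilon M}$ 3-CNFs on the same variables, each with $O_\varepsilon(M)$ clauses.

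In a sparse formula, replace each variable by one copy per occurrence, and join the copies by a chain of equalities. Replace each clause by the equation stating that the sum of its literals is $1+t+2t'$, where $t,t'$ are new bits. These steps preserve the number of solutions and keep the size linear.

Hence there is a $c>0$ for which no randomized algorithm solves the following problem in time $O(2^{cM})$ with probability at least $1/2$. The input is a system of linear equations with bounded integer coefficients in $M$ Boolean variables. Each variable shares equations with at most six others, and there is exactly one solution $\xi^*$. The task is to find it.

Choose $\delta\in(0,\frac12)$ with $\delta+h_2(\delta)<c$, where $h_2$ is the binary entropy in bits. Set $c_0=2800/\delta^2$.

**The model:** Let $K=2h+1$ be the largest odd integer not exceeding $d/7$, so that $K+1\ge d/14$. Represent variable $i$ by a block $V_i$ of $K$ binary nodes. Put $N=KM$ and $\xi_i(x)=\sum_{u\in V_i}x_u-h$. Let $H(x)$ be $\sum_i\xi_i(x)(\xi_i(x)-1)$ plus the sum of the squared residuals of the equations at $\xi(x)$.

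The function $H$ is quadratic, takes nonnegative integer values, and vanishes exactly when $\xi(x)=\xi^*$. Thus $p(x)\propto\exp\{-NH(x)\}$ has the form (1), with degree less than $7K\le d$. Its parameters can be written down without knowing $\xi^*$. Moreover,

$$\mathbb P(H(X)>0)\le2^N\exp(-N)=o(1).$$

For $j\in\{0,1\}$, let $P_j$ be the law of the observations on a block whose labels are uniform among vectors with $h+j$ ones. The law of $Y$ is within $o(1)$ of $\bigotimes_iP_{\xi_i^*}$ in total variation.

**A block leaks little:** The densities $f_0,f_1$ share a common part of mass $\beta$. The observations can therefore be generated from labels that have been independently erased with probability $\beta$. It suffices to bound the distance between the two laws of the partly erased labels.

Condition on the erased set, and let $t$ be its size. Choose the block's bit uniformly and write the labels as spins. The spin vector is then uniform among those with sum $\pm1$. If the revealed spins sum to $S$, the two values of the bit have $\binom t{l}$ and $\binom t{l+1}$ completions, where $l=(t-1-S)/2$. Their posterior probabilities differ by

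$$\frac{\binom t{l+1}-\binom tl}{\binom{t+1}{l+1}}=\frac S{t+1}.$$

The conditional total variation distance is thus $\mathbb E|S|/(t+1)$. Distinct spins have correlation $-1/K$, so the sum of the erased spins has second moment at most $t$. It follows that $\mathbb E|S|\le1+\sqrt t\le\sqrt{2(t+1)}$. Since $t$ is binomial, $\mathbb E(t+1)^{-1}\le1/((K+1)\beta)$. Jensen's inequality gives

$$\|P_0-P_1\|_{\mathrm{TV}}\le\sqrt{\frac2{(K+1)\beta}}\le\sqrt{\frac{28}{d\beta}}\le\frac\delta{10}. \tag{18}$$

**An accurate predictor nearly recovers $\xi^*$:** Suppose that an algorithm outputs $\widehat z$ with $\mathcal I(\alpha)\le\epsilon_0$. The affine function $g_1-g_0$ is not identically zero, because $\alpha g_j(y)=y+(1-\alpha^2)(\log f_j)'(y)$ and $f_0\ne f_1$. Let $\widehat\pi_u$ be the ratio $(\widehat z_u-g_0(Y_u))/(g_1-g_0)(Y_u)$, clipped to $[0,1]$. For every $\zeta>0$,

$$\frac1N\sum_u\mathbb E|\widehat\pi_u-\pi_u(1)|\le\max_j\int_{\{|g_1-g_0|<\zeta\}}f_j+\frac{\sqrt{\epsilon_0}}\zeta.$$

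Choose $\zeta$, and then $\epsilon_0$, so that the right side is at most $\delta/(20K)$. Both choices are independent of $M$.

Let $\widehat\xi_i$ be the element of $\{0,1\}$ nearest to $\sum_{u\in V_i}\widehat\pi_u-h$. The same expression with the true marginals equals $\mathbb E[\xi_i(X)\mid Y]$, which is within $o(1)$ of $\xi_i^*$ in mean. The expected fraction of wrong bits in $\widehat\xi$ is therefore at most $\delta/10+o(1)$. With probability at least $0.9-o(1)$, at most $\delta M$ bits are wrong.

**The reduction:** Independently for each block, draw $(Y_i^0,Y_i^1)$ from a maximal coupling of $P_0$ and $P_1$. These are explicit densities in a fixed dimension, so rejection sampling needs a constant expected number of draws per block. By (18), with probability at least $0.9$ the two versions differ on at most $\delta M$ blocks. Abort if this fails.

Otherwise, enumerate the at most $2^{\delta M}$ observation vectors obtained by choosing one version in each block. One of them is $(Y_i^{\xi_i^*})_i$, whose unconditional law is $\bigotimes_iP_{\xi_i^*}$. For each vector, run the predictor, form $\widehat\xi$, and test every Boolean vector within Hamming distance $\delta M$ of $\widehat\xi$.

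This finds $\xi^*$ with probability at least $0.8-o(1)$. If the predictor runs in time $2^{o(N)}$, the total time is $2^{(\delta+h_2(\delta)+o(1))M}$, which contradicts the choice of $\delta$. ∎
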